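# A Short Proof of a Corrected Lipschitz Bound for One-Lipschitz Self-Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

One-Lipschitz Self-Attention (OLSA) certifies Transformers through a claimed Lipschitz bound of $\frac1{\alpha_2}\big(1+\frac{c\sqrt N}{4\alpha_1}\big)$ on sequences of length $N$ and norm at most $c$. We show that this bound is **false for every $N\ge2$**, so it cannot be proved as stated. We then give a short proof that, under the same hypotheses, it becomes true once its second term is multiplied by $1+\sqrt{2/N}+2/\ln N$. This factor tends to 1, and a correction of order $1/\ln N$ is necessary. The proof uses one three-term identity and one elementary lemma on softmax. The same argument gives the original bound unchanged when $N\ge12$ and each token has norm at most $c/\sqrt N$.

## 1 Introduction

A Lipschitz bound turns a classifier's prediction margin into a guaranteed robustness radius. Attention layers are hard to bound because the input determines both the vectors being averaged and their weights. Xu et al. (2022) address this with OLSA, an additive attention layer with orthogonal weights. Their main result (their Theorem 4.1) asserts that, on inputs of Frobenius norm at most $c$,

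$$\mathrm{Lip}(F)\le\frac1{\alpha_2}\Big(1+\frac{c\sqrt N}{4\alpha_1}\Big).\tag{1}$$

Their argument follows a perturbation through the layer in five steps, two of which are invalid. Step 3 takes softmax to be $\frac14$-Lipschitz, whereas the true constant is $\frac12$, as Nair (2025) has pointed out. Step 4 bounds the spectral norm of the attention matrix by 1, whereas a row-stochastic matrix can have spectral norm $\sqrt N$.

Our aim was a simpler proof of (1). Since (1) itself turns out to be false, we prove a corrected statement instead. We consider one output vector at a time and compare its attention weights with the uniform distribution.

**Technical contributions.**

- We give a short proof of (1) with its constant $\frac14$ replaced by an explicit $\frac14+o(1)$. It covers every dimension, number of heads and 1-Lipschitz activation (Theorem 4.1).
- We deduce (1) itself when no single token is too large (Theorem 4.2).
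- We refute (1) using GroupSort, the activation chosen by Xu et al., and show that our correction is optimal up to a factor $2+o(1)$ (Theorem 4.3).

## 2 Related Work

**Lipschitz Constant of Softmax** Alghamdi et al. (2022) prove that softmax is $\frac12$-Lipschitz in $\ell_2$. Nair (2025) proves that $\frac12$ is sharp in every $\ell_p$, and we use the bound on the Jacobian's absolute row sums that underlies his result. His observation invalidates one step of the argument for (1), but does not decide whether (1) holds. We know of no earlier counterexample to (1) or corrected proof of it.

**Lipschitz Constant of Attention** Kim et al. (2021) express derivatives of attention through covariances, a viewpoint we use in Lemma A.1(a). Dasoulas et al. (2021) separate the change in the values from the change in the weights, and control the former by the distance of the weights from uniform. We borrow both ideas. Their estimate for this term is exponential in the size of the scores, while ours is linear and gains a factor $1/\ln N$. For dot-product attention, Castin et al. (2024) obtain $\sqrt N$ lower bounds by concentrating attention on one token, and our counterexample uses a similar concentration on two. Yudin et al. (2025) give a local bound that retains the spectral norm of the attention matrix.

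## 3 Background

### 3.1 Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. An input $X\in\mathbb R^{N\times d}$ has rows $x_1,\dots,x_N$. On a given set of inputs, $\mathrm{Lip}(F)$ is the supremum of $\|F(X')-F(X)\|/\|X'-X\|$ over distinct $X,X'$ in the set. We put

$$\mathrm{sm}(s)_j=\frac{e^{s_j}}{\sum_k e^{s_k}},\qquad u=\mathrm{sm}(0)=\Big(\frac1N,\dots,\frac1N\Big).$$

### 3.2 The OLSA Layer

**Definition 3.1** (Xu et al., 2022). Let $\alpha_1,\alpha_2>0$. For each head $h=1,\dots,H$, take $W_h^Q,W_h^K,W_h^V\in\mathbb R^{(d/H)\times d}$ and $W_h^S\in\mathbb R^{1\times(d/H)}$. Row $i$ of $F(X)$ is the concatenation of $y_i^1,\dots,y_i^H$, where

$$s_{ij}^h=\frac1{\alpha_1}W_h^S\,\sigma\Big(\frac{W_h^Qx_i+W_h^Kx_j}{2}\Big),\qquad y_i^h=\frac1{\alpha_2}\sum_j\mathrm{sm}(s_{i1}^h,\dots,s_{iN}^h)_j\,W_h^Vx_j .$$

We include the hypotheses of their theorem in the term *OLSA layer*:

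1. The matrices $W^Q,W^K,W^V\in\mathbb R^{d\times d}$ formed by stacking the heads are orthogonal.
2. Each $W_h^S$ has norm 1.
3. The activation $\sigma$ is 1-Lipschitz.

For $N=1$ the layer is $x\mapsto W^Vx/\alpha_2$ and (1) is trivial. We assume $N\ge2$ from now on.

## 4 Lipschitz Bounds for the OLSA Layer

### 4.1 The Corrected Bound

**Theorem 4.1** (Corrected Lipschitz bound). *On the set $\|X\|\le c$, every OLSA layer satisfies*

$$\mathrm{Lip}(F)\le\frac1{\alpha_2}\Big(1+(1+\varepsilon_N)\frac{c\sqrt N}{4\alpha_1}\Big),\qquad \varepsilon_N=\sqrt{\frac2N}+\frac2{\ln N}.$$

Up to the factor $\alpha_2$, each output vector is $V^\top p$ for a value matrix $V$ and a probability vector $p$. The proof rests on the identity

$$V'^\top p'-V^\top p=\Delta V^\top u+\Delta V^\top(p-u)+V'^\top(p'-p),\qquad \Delta V=V'-V.\tag{2}$$

The first term is plain averaging and gives the leading 1. The second gives $2/\ln N$. In the third, moving the keys gives exactly $c\sqrt N/(4\alpha_1)$, and moving the query gives $\sqrt{2/N}$. Appendix A contains the complete proof.

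**Remark.** (i) Choosing $\alpha_2=1+(1+\varepsilon_N)c\sqrt N/(4\alpha_1)$ makes $F$ 1-Lipschitz on the ball $\|X\|\le c$. Since $F(0)=0$, it then maps this ball into itself, so layers can be stacked. (ii) The term $2/\ln N$ may be replaced by 1, which is better for $N\le7$. In particular, (1) holds for all $N$ with $\frac34$ in place of $\frac14$.

**Comparison with the argument in Xu et al. (2022)** That argument passes through the full score matrices, the attention matrices and their products with the values. Repairing it requires an additional estimate for the spectral norm of the attention matrix. Inserting the true softmax constant also doubles its main term. Our proof forms no score or attention matrix, and handles all heads and positions with one triangle inequality. It recovers the constant $\frac14$ by moving the keys and the query separately.

### 4.2 Inputs with Bounded Tokens

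Xu et al. enforce their input bound by normalizing each embedding. Under a tokenwise hypothesis of this kind, (1) survives.

**Theorem 4.2** (Tokenwise bound). *On the set $\max_j\|x_j\|\le R$, every OLSA layer satisfies*

$$\mathrm{Lip}(F)\le\frac1{\alpha_2}\Big(1+\frac{R(1+\sqrt{2N})}{2\alpha_1}\Big).$$

*In particular, (1) holds on this set with $c=R\sqrt N$ whenever $N\ge12$.*

The proof, in Appendix B, changes two estimates in the proof of Theorem 4.1. A certificate based on this result needs the tokenwise bound for both clean and perturbed inputs at every layer. We therefore draw no conclusion about the radii reported for the trained models of Xu et al.

### 4.3 Necessity of the Correction

**Theorem 4.3** (Counterexample). *Let $d=2$, $H=1$, $\alpha_1=\alpha_2=1$, and let $\sigma(z)=(\max(z_1,z_2),\min(z_1,z_2))$ be GroupSort (Anil et al., 2019).*

*(a) For every $N\ge2$, there are an OLSA layer and a radius $c$ for which (1) fails.*

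*(b) If numbers $\eta_N$ can replace $\varepsilon_N$ in Theorem 4.1, then $\eta_N\ge(1-o(1))/\ln N$ as $N\to\infty$.*

For $N\ge3$, the idea is to let two opposite tokens receive almost all the attention, and then translate both in the same direction. The resulting change in the weights asymptotically uses up the allowance $c\sqrt N/4$. The change in the values adds $\sqrt{N/2}$, where (1) allows only 1. Appendix C gives the calculation and treats $N=2$.

## 5 Evaluation

Table 1 evaluates the bounds on three of the layers constructed in Appendix C. All entries come from closed formulas.

**Table 1:** Bounds on $\mathrm{Lip}(F)$ for $\alpha_1=\alpha_2=1$. Lower bounds are rounded down and upper bounds up.

| $N$ | $c$ | Claimed upper bound (1) | Proved lower bound | Upper bound of Theorem 4.1 |
|---|---|---|---|---|
| 2 | $\sqrt2$ | 1.5 | 1.70 | 3.45 |
| 8 | $10\sqrt2$ | 11 | 11.76 | 25.62 |
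| 128 | $20\sqrt2$ | 81 | 87.74 | 123.98 |

## 6 Conclusion

The OLSA bound is false as stated, but its constant $\frac14$ is asymptotically correct. Comparing attention with plain averaging gives a short proof of a valid bound under the original hypotheses, with a correction of optimal order. We have not determined the best constant for each fixed $N$.

## A Proof of Theorem 4.1

For a matrix $Z$ with rows $z_1,\dots,z_N$, put

$$\rho(Z)=\min\Big\{\max_j\|z_j\|,\ \|Z\|/\sqrt2\Big\}.$$

A vector in $\mathbb R^N$ counts as a matrix with one column.

**Lemma A.1.** *For all $s,s'\in\mathbb R^N$ and all such $Z$,*

$$\text{(a)}\quad\|Z^\top(\mathrm{sm}(s')-\mathrm{sm}(s))\|\le\rho(Z)\,\rho(s'-s),\qquad\quad\text{(b)}\quad\|\mathrm{sm}(s)-u\|\le\frac{\|s\|}{\ln N}.$$

*Proof.* (a) At a point where softmax equals $p$, its Jacobian is the symmetric matrix $J=\mathrm{diag}(p)-pp^\top$. The form $a^\top Ja$ is the variance of $a$ under $p$, so it lies in $[0,\max_ja_j^2]$. It is also at most $\|a\|^2/2$, because the absolute row sums of $J$ are $2p_j(1-p_j)\le\frac12$. Hence $0\le a^\top Ja\le\rho(a)^2$. For every unit vector $e$, Cauchy–Schwarz gives

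$$(Ze)^\top Ja\le\rho(Ze)\rho(a)\le\rho(Z)\rho(a).$$

Take $a=s'-s$ and integrate along the segment from $s$ to $s'$.

(b) Let $p=\mathrm{sm}(s)$. By concavity, any chord of $\ln$ from $1/N$ to another point of $(0,1]$ is at least as steep as the chord from $1/N$ to 1, whose slope exceeds $\ln N$. Therefore

$$\ln N\cdot\|p-u\|^2\le\sum_j\Big(p_j-\frac1N\Big)\ln(Np_j)=\langle p-u,s\rangle\le\|p-u\|\,\|s\|.$$

The equality holds because $\ln(Np_j)-s_j$ is independent of $j$ and the entries of $p-u$ sum to zero. □

*Proof of Theorem 4.1.* Take $X,X'$ of norm at most $c$, and put $\delta=\|X'-X\|$. Primes mark quantities computed from $X'$, and $\Delta$ marks differences.

Fix a head $h$ and a position $i$. Let $q=W_h^Qx_i$, and let $K$ and $V$ have rows $k_j=W_h^Kx_j$ and $v_j=W_h^Vx_j$. Then $\|K\|,\|V'\|\le c$. The function $g(z)=W_h^S\sigma(z/2)/\alpha_1$ is $\ell$-Lipschitz with $\ell=1/(2\alpha_1)$, and

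$$\alpha_2y_i^h=V^\top p,\qquad p=\mathrm{sm}\big((g(q+k_j))_j\big).$$

We bound the three terms of (2).

*First term.* We have $\|\Delta V^\top u\|\le\|\Delta V\|/\sqrt N$.

*Second term.* Softmax ignores common shifts, so $p=\mathrm{sm}(s)$ with $s_j=g(q+k_j)-g(q)$. Since $|s_j|\le\ell\|k_j\|$, Lemma A.1(b) gives

$$\|\Delta V^\top(p-u)\|\le\frac{\ell c}{\ln N}\|\Delta V\|.\tag{3}$$

*Third term.* Replacing $K$ by $K'$ moves the score vector $(g(q+k_j))_j$ by at most $\ell\|\Delta K\|$ in Euclidean norm. Then replacing $q$ by $q'$ moves each score by at most $\ell\|\Delta q\|$. Applying Lemma A.1(a) to each move gives

$$\|V'^\top(p'-p)\|\le\rho(V')\,\ell\Big(\frac{\|\Delta K\|}{\sqrt2}+\|\Delta q\|\Big),\tag{4}$$

and $\rho(V')\le c/\sqrt2$.

Now let $(i,h)$ vary. Orthogonality gives

$$\sum_{i,h}\|\Delta V\|^2=\sum_{i,h}\|\Delta K\|^2=N\delta^2,\qquad\sum_{i,h}\|\Delta q\|^2=\delta^2.$$

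By the triangle inequality in $\ell_2$ over the pairs $(i,h)$,

$$\alpha_2\|F(X')-F(X)\|\le\Big(1+\frac{\ell c\sqrt N}{\ln N}+\frac{\ell c\sqrt N}{2}+\frac{\ell c}{\sqrt2}\Big)\delta=\Big(1+(1+\varepsilon_N)\frac{c\sqrt N}{4\alpha_1}\Big)\delta.\qquad\square$$

For Remark (ii), use Lemma A.1(a) in place of (b). The left side of (3) is then at most $\rho(\Delta V)\rho(s)\le\ell c\|\Delta V\|/2$.

## B Proof of Theorem 4.2

*Proof.* Follow Appendix A. Now $|s_j|\le\ell R$, so Lemma A.1(a) bounds the left side of (3) by $\ell R\|\Delta V\|/\sqrt2$. In (4), use $\rho(V')\le R$. Summing as before gives

$$\alpha_2\,\mathrm{Lip}(F)\le1+\ell R\big(\sqrt{N/2}+\sqrt{N/2}+1\big)=1+\frac{R(1+\sqrt{2N})}{2\alpha_1}.$$

For $c=R\sqrt N$, this implies (1) as soon as $2+2\sqrt{2N}\le N$, which holds for $N\ge12$. □

## C Proof of Theorem 4.3

*Proof.* Let $w=(1,-1)^\top/\sqrt2$ and $W^S=w^\top$, so that $W^S\sigma(z)=|\langle w,z\rangle|$. Let $W^K=W^V=I$, and let $W^Q$ be the rotation by an angle $\theta$. All hypotheses of Definition 3.1 hold. On inputs $x_j=\xi_jw$, the scores are

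$$s_{ij}=\tfrac12|\xi_i\cos\theta+\xi_j|.$$

For $0<a<c/\sqrt2$, let $X_t$ be the input with $\xi=(a+t,\,-a+t,\,0,\dots,0)$. Then $\|X_t\|\le c$ for small $t$, and $\|X_t-X_0\|=\sqrt2\,|t|$.

**Part (a), $N\ge3$.** Take $\theta=\pi/2$. For small $t$, every position has the scores $(\frac{a+t}2,\frac{a-t}2,0,\dots,0)$. At $t=0$, the first two attention weights both equal $m/2$, where

$$m=m(a)=\Big(1+\frac{N-2}2e^{-a/2}\Big)^{-1}.$$

The softmax denominator has derivative zero at $t=0$, so the weights have derivative $(m/4,-m/4,0,\dots,0)$. By the product rule, each of the $N$ outputs $\sum_jp_j\xi_jw$ has derivative $m(1+a/2)w$. Thus $\mathrm{Lip}(F)\ge\sqrt{N/2}\;m\,(1+a/2)$. Letting $a\uparrow c/\sqrt2$ gives

$$\mathrm{Lip}(F)\ge m(c/\sqrt2)\,\Big(\sqrt{\frac N2}+\frac{c\sqrt N}4\Big).\tag{5}$$

As $c\to\infty$, the factor $m(c/\sqrt2)$ tends to 1 exponentially fast. The right side of (5) minus the right side of (1) therefore tends to $\sqrt{N/2}-1>0$. So (1) fails for all large $c$.

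**Part (a), $N=2$.** Take $\theta=\pi/3$ and $c=\sqrt2$. For small $t$, we have $s_{i1}-s_{i2}=(3t\pm a)/2$, with the plus sign for $i=1$ and the minus sign for $i=2$. The two outputs are

$$\Big(t+a\tanh\frac{3t\pm a}4\Big)w.$$

Differentiating at $t=0$ and letting $a\uparrow1$ gives $\mathrm{Lip}(F)\ge1+\frac34\,\mathrm{sech}^2\frac14>1.7$. The right side of (1) is $1.5$.

**Part (b).** Apply (5) with $c=\sqrt2\,b$, where $b=2\ln N+4\ln\ln N$. Then $m(b)\ge1-1/(2\ln^2N)$. Comparing (5) with the upper bound $1+(1+\eta_N)c\sqrt N/4$ yields

$$1+\eta_N\ge m(b)\Big(1+\frac2b\Big)-\frac{2\sqrt2}{b\sqrt N}=1+\frac{1-o(1)}{\ln N}.\qquad\square$$
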